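# A Short Proof of the M₂-Proximity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The M₂-proximity theorem of Murota and Tamura concerns the sum of two M-convex functions in $n$ integer variables. It asserts that a feasible point passing a negative-cycle test with step length $\alpha$ lies within $\ell_\infty$-distance $\frac{n^2}{2}(\alpha-1)$ of a minimizer. This paper derives the theorem directly from the exchange axiom, by cutting an acyclic exchange graph at one vertex. Under the same hypothesis the proof gives the smaller bound $\lfloor n^2/4\rfloor(\alpha-1)$. By an example of Murota and Tamura, the coefficient $1/4$ is best possible.

## 1 Introduction

Scaling methods in discrete optimization solve a problem with a coarse step length and then refine the solution. They rest on proximity theorems, which confine an exact optimum to a neighborhood of the coarse one. Such theorems are known for separable convex objectives under suitable linear constraints [2] and for M-convex functions [4]; see [5, 10] for later developments.

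The sum of two M-convex functions is called M₂-convex. Minimizing it generalizes weighted polymatroid intersection. The main result of Murota and Tamura [9, Theorem 2.17] is a proximity theorem for this class, with bound $\frac{n^2}{2}(\alpha-1)$. (Statement numbers in [9] refer to the preprint version.) Their proof, the only one we are aware of, has three parts:

- A shortcutting lemma turns the hypothesis into a potential.
- An $\ell_1$-proximity theorem locates a minimizer of each of the two summands, after these have been modified by the potential.
- A further theorem, [9, Theorem 2.18], passes from the two separate minimizers to a minimizer of the sum.

The last part is the long one. It uses the M-convex intersection theorem [6], the unique-min lemma [7], and eight propositions, several of which track boxes and stones through an auxiliary algorithm.

This paper gives a self-contained proof of the following statement, which contains their theorem.

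- Let $f_1,f_2$ be M-convex functions in $n$ variables and let $\alpha$ be a positive integer. If $x^\alpha\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ satisfies the cycle condition of [9], reproduced in (2.2) below, then $f_1+f_2$ has a minimizer $x^*$ with
$$\|x^*-x^\alpha\|_\infty\le\lfloor n^2/4\rfloor(\alpha-1).$$

The idea is to bound sums of coordinates over cuts. Take $x^\alpha=\mathbf 0$, and let $y$ be strictly better than every other point of the box spanned by $\mathbf 0$ and $y$. The exchanges that move $y$ toward $\mathbf 0$ at no cost to one of the summands form an acyclic digraph. Hence, for a vertex $v$ with $y(v)<0$, the other vertices split into a set $A$ that no arc leaves and a set $A'$ that no arc enters. The first summand alone bounds $y(A)$, the second alone bounds $y(A')$, and $-y(v)=y(A)+y(A')$.

The argument needs no duality theorem for M-convex functions and no auxiliary algorithm. Shortcutting is also unnecessary, because the potential is required only on a bipartite graph.

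Several ingredients come from earlier work. Lemma 2.1 is the one-coordinate estimate of Moriguchi, Murota and Shioura [4], in the form used in [9, Section 3.1]. Lemma 2.3 is a special case of the unique-min lemma [7]. Both are proved here in a few lines. Potentials and shortest exchange cycles are classical in matroid intersection, and [9] uses both, together with the choice of a nearest minimizer. Estimates across the cut of a reachable set are familiar from capacity scaling (see, e.g., [3]). What we add is the cut bound (Theorem 2.2) and its use on both sides of a vertex.

Section 2 gives the definitions and statements, and Section 3 contains the proofs.

## 2 Definitions and Proximity Theorems

Let $V$ be a nonempty finite set with $n=|V|$, and let $\alpha$ be a positive integer. For $u,v\in V$ we write $\chi_u$ for the $u$th unit vector and put
$$d_{uv}=\chi_u-\chi_v .$$
For $x\in\mathbf Z^V$ and $A\subseteq V$, we put $x(A)=\sum_{v\in A}x(v)$ and
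$$\operatorname{supp}^+(x)=\{v\mid x(v)>0\},\qquad \operatorname{supp}^-(x)=\{v\mid x(v)<0\}.$$
A *box* is a set $\{z\in\mathbf Z^V\mid a\le z\le b\}$ with $a,b\in\mathbf Z^V$. The smallest box containing $\mathbf 0$ and $y$ is denoted by $B(y)$. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, the set of points where $f$ is finite is denoted by $\operatorname{dom}f$.

### 2.1 M-convex Functions

A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\operatorname{dom}f\ne\emptyset$ is *M-convex* [6, 8] if it obeys the exchange axiom:

**(M-EXC)** whenever $x,y\in\operatorname{dom}f$ and $u\in\operatorname{supp}^+(x-y)$, some $v\in\operatorname{supp}^-(x-y)$ satisfies
$$f(x)+f(y)\ge f(x-d_{uv})+f(y+d_{uv}).$$

We use three immediate consequences of the axiom.

- The two points on the right lie in $\operatorname{dom}f$ and in every box containing $x$ and $y$.
- The sum $x(V)$ is constant on $\operatorname{dom}f$, since exchanges preserve it and repeated exchanges bring any two points of $\operatorname{dom}f$ together.
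- M-convexity is preserved by translation, by addition of a linear function, and by the reflection $x\mapsto-x$.

The next two statements compare a point $y$ with the origin, which plays the role of $x^\alpha$. The first bounds one coordinate.

**Lemma 2.1** (cf. [4], [9, Section 3.1]) *Let $f$ be M-convex with $\mathbf 0,y\in\operatorname{dom}f$. Let $u\in\operatorname{supp}^+(y)$ and $N=\operatorname{supp}^-(y)$. If*
$$f(\alpha d_{uv})\ge f(\mathbf 0)\quad\text{and}\quad f(y-d_{uv})>f(y)\qquad(\forall v\in N),$$
*then $y(u)\le(\alpha-1)|N|$.*

The second bounds the sum over a set $A$. It assumes nothing about the exchanges at $y$ that stay inside $A$.

**Theorem 2.2 (Cut bound)** *Let $f$ be M-convex with $\mathbf 0,y\in\operatorname{dom}f$, put $P=\operatorname{supp}^+(y)$ and $N=\operatorname{supp}^-(y)$, and assume*
$$f(\alpha d_{uv})\ge f(\mathbf 0)\qquad(\forall u\in P,\ \forall v\in N).\tag{2.1}$$
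*If $A\subseteq V$ satisfies $f(y-d_{uv})>f(y)$ for all $u\in P\cap A$ and $v\in N\setminus A$, then*
$$y(A)\le(\alpha-1)\,|P\cap A|\,|N|.$$

We also need a condition under which several exchanges can be made at once.

**Lemma 2.3** (cf. [7]) *Let $f$ be M-convex, let $y\in\operatorname{dom}f$, and let $u_1,\dots,u_k,v_1,\dots,v_k\in V$ be distinct. Assume that $f(y-d_{u_iv_j})\le f(y)$ holds if and only if $i=j$. Then*
$$f\Bigl(y-\sum_{i=1}^k d_{u_iv_i}\Bigr)\le f(y).$$

**Remark 2.4** The first half of the proof of Theorem 2.2 is a monotonicity argument of the kind known from the gross substitutes property [8]. An imbalance across a cut is also used by Harks [1] to prove proximity of equilibria in polymatroid congestion games, by way of the multiple exchange theorem of Oki and Schwarcz [11]. We do not use these results.

### 2.2 M₂-convex Functions

We now state the proximity theorem. Its hypothesis is exactly that of [9, Theorem 2.17], where our $v_i$ and $u_i$ are called $u_i$ and $w_i$.

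**Theorem 2.5 (M₂-proximity theorem)** *Let $f_1,f_2:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be M-convex, let $\alpha$ be a positive integer, and let $x^\alpha\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$. Assume that*
$$\sum_{i=1}^k\bigl(f_1(x^\alpha+\alpha d_{u_iv_i})-f_1(x^\alpha)\bigr)+\sum_{i=1}^k\bigl(f_2(x^\alpha+\alpha d_{u_iv_{i+1}})-f_2(x^\alpha)\bigr)\ge0\tag{2.2}$$
*for every $k\ge1$ and all distinct $u_1,\dots,u_k,v_1,\dots,v_k\in V$, where $v_{k+1}=v_1$. Then $f_1+f_2$ attains its minimum, and some minimizer $x^*$ satisfies*
$$\|x^*-x^\alpha\|_\infty\le\lfloor n^2/4\rfloor(\alpha-1).\tag{2.3}$$

**Remark 2.6** For every even $n\ge4$, [9, Remark 2.19] gives an instance that satisfies (2.2) and whose only minimizer is at $\ell_\infty$-distance $\frac{(n-2)^2}{4}(\alpha-1)$ from $x^\alpha$. Thus, for $\alpha\ge2$, the coefficient $1/4$ in (2.3) cannot be lowered. We do not determine the lower-order terms of the optimal bound.

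## 3 Proofs

Let $Z$ be a box that meets $\operatorname{dom}f$. By a *best point* of $f$ in $Z$ we mean a minimizer of $f$ over $Z$ having the least $\ell_1$-norm among such minimizers. If $z$ is a best point, then every point of $Z$ with a smaller $\ell_1$-norm has a value strictly greater than $f(z)$.

### 3.1 Proof of Lemma 2.1

Let $z$ be a best point of $f$ in the box
$$Z=\{x\in B(y)\mid x(s)\le0\ \ (\forall s\ne u)\},$$
which contains $\mathbf 0$.

We first show $z(u)=y(u)$. Otherwise $z(u)<y(u)$, and (M-EXC) for $y$, $z$ and $u$ gives $v$ with $y(v)<z(v)\le0$ and
$$f(y)+f(z)\ge f(y-d_{uv})+f(z+d_{uv}).$$
Since $v\in N$, we have $f(y-d_{uv})>f(y)$, and so $f(z+d_{uv})<f(z)$. This is impossible because $z+d_{uv}\in Z$.

Next let $v$ be any element with $m=-z(v)>0$; then $v\in N$. The point $z-d_{uv}$ lies in $Z$ and has a smaller norm than $z$, so $f(z-d_{uv})>f(z)$. For $0\le j<m$, the vector $jd_{uv}-z$ is positive at $v$ and can be negative only at $u$. Hence, if $jd_{uv}\in\operatorname{dom}f$, then (M-EXC) for $jd_{uv}$, $z$ and $v$ reads
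$$f(jd_{uv})+f(z)\ge f((j+1)d_{uv})+f(z-d_{uv}).$$
Induction on $j$ gives
$$f(\mathbf 0)>f(d_{uv})>\dots>f(md_{uv}).$$
As $f(\alpha d_{uv})\ge f(\mathbf 0)$, we must have $m\le\alpha-1$. Finally, $z(V)=0$ yields
$$y(u)=z(u)=-z(N)\le(\alpha-1)|N|.\qquad∎$$

### 3.2 Proof of Theorem 2.2

Let $z$ be a best point of $f$ in the box
$$Z=\{x\in B(y)\mid x(s)\ge y(s)\ \ (\forall s\notin A)\},$$
which contains $y$.

We first show that $z$ agrees with $y$ outside $A$. Otherwise $z(v)>y(v)$ for some $v\notin A$, and (M-EXC) for $z$, $y$ and $v$ gives $u$ with $z(u)<y(u)$ and
$$f(z)+f(y)\ge f(z+d_{uv})+f(y-d_{uv}).$$
Since $z\in Z$, we have $u\in P\cap A$ and $v\in N\setminus A$. Thus $f(y-d_{uv})>f(y)$, and so $f(z+d_{uv})<f(z)$. This is impossible because $z+d_{uv}\in Z$. As $z(V)=y(V)$, it follows that $z(A)=y(A)$.

Now let $u\in A$ satisfy $z(u)>0$; then $u\in P\cap A$. For each $v\in\operatorname{supp}^-(z)\subseteq N$, the point $z-d_{uv}$ lies in $Z$ and has a smaller norm than $z$, so $f(z-d_{uv})>f(z)$. By this and (2.1), Lemma 2.1 applies to $z$ and $u$, and gives $z(u)\le(\alpha-1)|N|$. Summing over these $u$, we obtain
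$$y(A)=z(A)\le(\alpha-1)\,|P\cap A|\,|N|.\qquad∎$$

### 3.3 Proof of Lemma 2.3

Put $y'=y-\sum_i d_{u_iv_i}$ and $W=\{v_1,\dots,v_k\}$, and let $Z$ be the smallest box containing $y$ and $y'$. Among the minimizers of $f$ over $Z$, choose $z$ with $z(W)$ largest. It suffices to show $z=y'$. Since $z(V)=y(V)$, this follows once we know that $z(v_i)=y(v_i)+1$ for every $i$.

Suppose that $z(v_i)=y(v_i)$ for some $i$. The point $y_i=y-d_{u_iv_i}$ lies in $Z\cap\operatorname{dom}f$, and
$$v_i\in\operatorname{supp}^+(y_i-z),\qquad \operatorname{supp}^-(y_i-z)\subseteq\{u_i\}\cup(W\setminus\{v_i\}).$$
By (M-EXC), some $s$ in the latter set satisfies $z'=z+d_{v_is}\in Z$ and
$$f(y)+f(z)\ge f(y_i)+f(z)\ge f(y-d_{u_is})+f(z').$$
If $s=v_j$ with $j\ne i$, then $f(z')<f(z)$. If $s=u_i$, then $f(z')\le f(z)$ and $z'(W)>z(W)$. Either case contradicts the choice of $z$. ∎

### 3.4 Proof of Theorem 2.5

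Translate so that $x^\alpha=\mathbf 0$, and put $f=f_1+f_2$. Call $y\in\operatorname{dom}f$ *reduced* if
$$f(z)>f(y)\qquad(\forall z\in B(y)\setminus\{y\}).$$
For any $x\in\operatorname{dom}f$, a best point $y$ of $f$ in $B(x)$ is reduced and satisfies $f(y)\le f(x)$. It is therefore enough to prove (2.3) for every reduced point. Indeed, there are then only finitely many reduced points, and one with the least value minimizes $f$.

Fix a reduced point $y$, and put $P=\operatorname{supp}^+(y)$ and $N=\operatorname{supp}^-(y)$. Note that $y(V)=0$.

**Step 1: a potential.** Form a digraph on $V$ that has, for each $u\in P$ and $v\in N$, arcs $(v,u)$ and $(u,v)$ of lengths
$$\ell(v,u)=f_1(\alpha d_{uv})-f_1(\mathbf 0),\qquad \ell(u,v)=f_2(\alpha d_{uv})-f_2(\mathbf 0).$$
Arcs of infinite length are omitted. A simple cycle alternates between $N$ and $P$, so its length is the left-hand side of an instance of (2.2) and is nonnegative.

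Hence the least length $\pi(s)$ of a walk ending at $s$, the trivial walk included, is finite. It satisfies $\pi(t)-\pi(s)\le\ell(s,t)$ for every arc $(s,t)$. Define
$$g_1(x)=f_1(x)-\frac1\alpha\sum_{s\in V}\pi(s)x(s),\qquad g_2(x)=f_2(x)+\frac1\alpha\sum_{s\in V}\pi(s)x(s).$$
These functions are M-convex and $g_1+g_2=f$. The inequalities for $\pi$ say that
$$g_i(\alpha d_{uv})\ge g_i(\mathbf 0)\qquad(i=1,2;\ u\in P,\ v\in N),\tag{3.1}$$
the cases of omitted arcs being trivial.

**Step 2: an acyclic graph.** Let $D$ be the digraph on $V$ in which, for $u\in P$ and $v\in N$,

- $(u,v)$ is an arc if $g_1(y-d_{uv})\le g_1(y)$;
- $(v,u)$ is an arc if $g_2(y-d_{uv})\le g_2(y)$.

Suppose that $D$ has a directed cycle. Take one with the fewest arcs, say $u_1,v_1,u_2,\dots,u_k,v_k,u_{k+1}=u_1$ with $u_i\in P$ and $v_i\in N$. No other arc of $D$ joins two of its vertices, since such an arc would close a shorter cycle.

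Lemma 2.3 therefore applies to $g_1$ with the pairs $(u_i,v_i)$, and to $g_2$ with the pairs $(u_{i+1},v_i)$. Both applications concern the same point
$$y'=y-\sum_{i=1}^k\chi_{u_i}+\sum_{i=1}^k\chi_{v_i}\in B(y)\setminus\{y\}.$$
Adding them gives $f(y')\le f(y)$, although $y$ is reduced. Thus $D$ is acyclic.

**Step 3: two cuts.** Let $v\in N$. Let $A$ be the set of vertices reachable from $v$ in $D$ by a path with at least one arc, and put $A'=V\setminus(A\cup\{v\})$. By Step 2 we have $v\notin A$, so $A$, $A'$ and $\{v\}$ partition $V$.

No arc leaves $A$, so Theorem 2.2 applies to $g_1$ and $A$. No arc enters $A'$, so it applies to $g_2$ and $A'$. In both cases (2.1) is supplied by (3.1). Since $y(V)=0$, we get
$$-y(v)=y(A)+y(A')\le(\alpha-1)\bigl(|P\cap A|+|P\cap A'|\bigr)|N|=(\alpha-1)|P||N|.$$

It remains to treat the coordinates in $P$. Replace $g_i(x)$ by $g_i(-x)$ and $y$ by $-y$. This interchanges $P$ and $N$, and it preserves M-convexity, (3.1) and reducedness. Steps 2 and 3 then give $y(u)\le(\alpha-1)|P||N|$ for every $u\in P$. Because $|P|+|N|\le n$, we conclude that
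$$\|y\|_\infty\le(\alpha-1)|P||N|\le\lfloor n^2/4\rfloor(\alpha-1).\qquad∎$$

## References

[1] T. Harks, Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games, arXiv:2611.25757, 2026.

[2] D. S. Hochbaum and J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. Assoc. Comput. Mach.* **37** (1990), 843–862.

[3] S. Iwata, S. Moriguchi and K. Murota, A capacity scaling algorithm for M-convex submodular flow, *Math. Program.* **103** (2005), 181–202.

[4] S. Moriguchi, K. Murota and A. Shioura, Scaling algorithms for M-convex function minimization, *IEICE Trans. Fundamentals* **E85-A** (2002), 922–929.

[5] S. Moriguchi, K. Murota, A. Tamura and F. Tardella, Scaling, proximity, and optimization of integrally convex functions, arXiv:1703.10705, 2017.

[6] K. Murota, Convexity and Steinitz's exchange property, *Adv. Math.* **124** (1996), 272–311.

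[7] K. Murota, "Matrices and Matroids for Systems Analysis," Springer-Verlag, Berlin, 2000.

[8] K. Murota, "Discrete Convex Analysis," SIAM, Philadelphia, 2003.

[9] K. Murota and A. Tamura, Proximity theorems of discrete convex functions, RIMS Preprint No. 1358, Kyoto University, 2002; *Math. Program.* **99** (2004), 539–562.

[10] K. Murota and A. Tamura, Recent progress on integrally convex functions, arXiv:2211.10912, 2022.

[11] T. Oki and T. Schwarcz, Generalizing the multiple exchange property for matroid bases, arXiv:2511.16021, 2025.
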